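\documentclass[11pt]{article}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\M}{\mathbf}
\newcommand{\B}{\boldsymbol}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\mini}{minimize}

\begin{document}

\title{A short proof of the difference of convex formulation of\\ Maximum Likelihood Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khamaru and Mazumder showed that Maximum Likelihood Factor Analysis, for a sample covariance matrix of any rank, amounts to minimizing an explicit difference of convex functions over a box. Their proof solves the likelihood equations for the loadings and then appeals to the theory of convex spectral functions and their subgradients. We obtain the reformulation, the convexity and the subgradient from a single variational identity. The identity is proved in a few lines from the spectral theorem and the inequality $\log t\le t-1$. The convergence guarantees for their algorithm follow with the same constants, and the reformulation holds equally for non-diagonal noise.
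\end{abstract}

\section{Introduction}

In Factor Analysis (FA), the covariance matrix of $p$ variables is modelled as $\B\Psi+\M L\M L^\top$. The matrix $\M L\in\RR^{p\times r}$, with $1\le r\le p$, holds the loadings on $r$ common factors, and the diagonal matrix $\B\Psi$ holds the noise variances. Fix a sample covariance matrix $\M S\succeq\M 0$, possibly singular, and a floor $\epsilon>0$ for the noise variances. A Gaussian Maximum Likelihood (ML) estimate is a solution of
\begin{equation}\label{ml}
\begin{aligned}
\mini\quad&\cL(\B\Sigma):=\log\det\B\Sigma+\tr(\B\Sigma^{-1}\M S)\\
\text{s.t.}\quad&\B\Sigma=\B\Psi+\M L\M L^\top,\qquad \B\Psi=\diag(\psi_1,\dots,\psi_p)\succeq\epsilon\M I .
\end{aligned}
\end{equation}
Put $\phi_i=1/\psi_i$ and $\B\Phi=\diag(\B\phi)$, and define
\[
g(y):=\max\{1,y\}-1-\log\max\{1,y\},
\]
\[
f_1(\B\phi):=\sum_{i=1}^p(s_{ii}\phi_i-\log\phi_i),\qquad
f_2(\B\phi):=\sum_{i=1}^r g\big(\lambda_i(\B\Phi^{1/2}\M S\B\Phi^{1/2})\big),
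\]
where $\lambda_i(\cdot)$ is the $i$th largest eigenvalue. The main theorem of Khamaru and Mazumder \cite[Proposition~2, Corollaries~2 and~3]{KM} says that minimizing over $\M L$, which can be done in closed form, turns Problem~\eqref{ml} into
\begin{equation}\label{dc}
\mini\quad f(\B\phi):=f_1(\B\phi)-f_2(\B\phi)\qquad\text{s.t.}\quad\B\phi\in\cC:=(0,1/\epsilon]^p,
\end{equation}
and that both $f_1$ and $f_2$ are convex. They then apply the difference of convex (DC) algorithm to Problem~\eqref{dc}, give a rate for it, and show that its limit points are stationary \cite[Propositions~7--9]{KM}. This note gives a simpler proof of the theorem and derives these consequences from it.

\paragraph{Related work:}
The elimination of $\M L$ for fixed $\B\Psi$ goes back to Lawley~\cite{Lawley} and J\"oreskog~\cite{Joreskog}, and Robertson and Symons~\cite{RS} treat singular $\M S$. The proof in~\cite{KM} follows this tradition: it finds the stationary points in $\M L$ and compares their values. Convexity of $f_2$ is then a separate matter, settled with Davis's theorem on spectral functions~\cite{Davis,LewisConvex}. A subgradient requires a third argument, based on Danskin's theorem and on Lewis's differentiation rule~\cite{LewisDeriv}. We know of no other proof of the full theorem. Zhou, Liu, Kumar and Palomar~\cite{ZLKP}, for example, quote it from~\cite{KM}.

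Our ingredients have precedents. The use of a trace inequality in place of likelihood equations goes back at least to Theobald~\cite{Theobald}. Wu, Qin and Zhu~\cite[Algorithm~1 and Lemma~4]{WQZ} write $\B\Sigma^{-1}$ as a diagonal matrix minus a low rank one, and their optimal low rank part is a rescaling of the maximizer in Proposition~\ref{p:id} below. Our proof of that proposition adapts the usual weighting argument for Ky Fan's maximum principle~\cite{Fan}. Writing a spectral function as a conjugate is the method of~\cite{LewisConvex}, and the exchange of $\B\Phi^{1/2}\M S\B\Phi^{1/2}$ for $\M S^{1/2}\B\Phi\M S^{1/2}$ is taken from~\cite{KM}. What we add is the observation that, in a suitable variable, the minimization over $\M L$ is itself the conjugate formula for $f_2$. The three arguments of~\cite{KM} thereby become one.

The algorithm is also known. As noted in~\cite{ZLKP}, it coincides with the classical iteration that replaces $\B\Psi$ by the diagonal of $\M S-\M L\M L^\top$. See Sundberg and Feldmann~\cite{SF} for that iteration, and Zhao, Yu and Jiang~\cite{ZYJ} for a closely related monotone algorithm of EM type.

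\paragraph{Contributions:}
\begin{enumerate}
\item We prove the theorem from one identity (Proposition~\ref{p:id}). Evaluated at $\B\Phi^{1/2}\M S\B\Phi^{1/2}$, it gives the reformulation. Evaluated at $\M S^{1/2}\B\Phi\M S^{1/2}$, it displays $f_2$ as a maximum of affine functions, so $f_2$ is convex and the slope of a maximizing function is a subgradient.
\item The proof is self-contained. It takes no matrix derivative, and it quotes no trace inequality and no theorem on spectral functions. Singular $\M S$, repeated eigenvalues and rank deficient $\M L$ need no separate treatment.
\item We recover the guarantees of~\cite{KM} for the algorithm. The descent argument here is the standard one, as it is in~\cite{KM}. It also gives the bound on the optimal noise variances, which takes a separate matrix computation in \cite[Proposition~3]{KM}.
\end{enumerate}

\paragraph{Notation:}
We write $\M A\succeq\M 0$ for a positive semidefinite (PSD) matrix, $\M A\succ\M 0$ for a positive definite one, and $\M A^{1/2}$ for the PSD square root. For symmetric matrices, $\langle\M A,\M B\rangle=\tr(\M A\M B)$. In an eigendecomposition $\M A=\sum_i\lambda_i\M u_i\M u_i^\top$, the $\M u_i$ are orthonormal and $\lambda_1\ge\dots\ge\lambda_p$; any such choice is allowed. Inequalities between vectors are entrywise. Results of~\cite{KM} are numbered as in the arXiv version of January 2018.

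\section{Methodology}

For a $p\times p$ matrix $\M A\succeq\M 0$ let $G(\M A):=\sum_{i=1}^r g(\lambda_i(\M A))$, and let
\[
\cW:=\{\M W:\ \M 0\preceq\M W\prec\M I,\ \rank\M W\le r\}.
\]

\begin{prop}\label{p:id}
For every $\M A\succeq\M 0$,
\begin{equation}\label{id}
G(\M A)=\max_{\M W\in\cW}\big\{\langle\M A,\M W\rangle+\log\det(\M I-\M W)\big\}.
\end{equation}
If $\M A=\sum_i\lambda_i\M u_i\M u_i^\top$ is an eigendecomposition and $m_i=\max\{1,\lambda_i\}$, the maximum is attained at
$\M W_{\M A}:=\sum_{i=1}^r(1-1/m_i)\,\M u_i\M u_i^\top$.
\end{prop}

\begin{proof}
Let $y\ge0$, $m=\max\{1,y\}$ and $0\le w<1$. The inequality $\log t\le t-1$ at $t=m(1-w)$ gives
\begin{equation}\label{scalar}
yw+\log(1-w)\ \le\ mw+m(1-w)-1-\log m\ =\ g(y),
\end{equation}
with equality at $w=1-1/m$. Hence $\M W_{\M A}\in\cW$ achieves the value $G(\M A)$.

Any $\M W\in\cW$ has the form $\sum_{j=1}^r w_j\M q_j\M q_j^\top$ with orthonormal $\M q_j$ and $0\le w_j<1$. Put $c_{ij}=(\M u_i^\top\M q_j)^2$ and $c_i=\sum_{j=1}^r c_{ij}$. Orthonormality gives $\sum_{i=1}^p c_{ij}=1$ and $0\le c_i\le1$, and so $\sum_{i=1}^p c_i=r$. By~\eqref{scalar},
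\[
\langle\M A,\M W\rangle+\log\det(\M I-\M W)
=\sum_{i=1}^p\sum_{j=1}^r c_{ij}\big(\lambda_iw_j+\log(1-w_j)\big)
\le\sum_{i=1}^p c_i\,g(\lambda_i).
\]
The last sum is at most $G(\M A)$. Indeed, $g$ is nondecreasing, so with $g_i=g(\lambda_i)$ we have
\[
G(\M A)-\sum_{i=1}^p c_ig_i=\sum_{i\le r}(1-c_i)(g_i-g_r)+\sum_{i>r}c_i(g_r-g_i)\ge0.\qedhere
\]
\end{proof}

It costs nothing to allow a non-diagonal $\B\Phi$ in the next three propositions. We write
\[
\M S^*:=\B\Phi^{1/2}\M S\B\Phi^{1/2},\qquad
F_1(\B\Phi):=\langle\M S,\B\Phi\rangle-\log\det\B\Phi,\qquad
F_2(\B\Phi):=G(\M S^*).
\]
Here $F_1$ is defined for $\B\Phi\succ\M 0$ and $F_2$ for $\B\Phi\succeq\M 0$. Their restrictions to diagonal matrices are $f_1$ and $f_2$.

\subsection{Reformulation}

The first use of~\eqref{id} eliminates the loadings.

\begin{prop}\label{p:reform}
Let $\B\Phi\succ\M 0$, let $\M S^*=\sum_i\lambda_i\M u_i\M u_i^\top$ be an eigendecomposition, and put $m_i=\max\{1,\lambda_i\}$. Then
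\[
\min_{\M L\in\RR^{p\times r}}\cL(\B\Phi^{-1}+\M L\M L^\top)=F_1(\B\Phi)-F_2(\B\Phi),
\]
and the minimum is attained at
\[
\M L_{\B\Phi}:=\B\Phi^{-1/2}\big[\sqrt{m_1-1}\,\M u_1,\ \dots,\ \sqrt{m_r-1}\,\M u_r\big].
\]
\end{prop}

\begin{proof}
Put $\M Z=\B\Phi^{1/2}\M L$ and $\M W=\M I-(\M I+\M Z\M Z^\top)^{-1}$. As $\M L$ varies, $\M Z\M Z^\top$ ranges over all PSD matrices of rank at most $r$. The matrix $\M W$ is obtained by applying the bijection $t\mapsto t/(1+t)$, from $[0,\infty)$ onto $[0,1)$, to the eigenvalues of $\M Z\M Z^\top$. So $\M W$ ranges over exactly $\cW$. The inverse of $\B\Sigma=\B\Phi^{-1}+\M L\M L^\top$ is $\B\Phi^{1/2}(\M I-\M W)\B\Phi^{1/2}$, and therefore
\[
\cL(\B\Sigma)=F_1(\B\Phi)-\big\{\langle\M S^*,\M W\rangle+\log\det(\M I-\M W)\big\}.
\]
Apply Proposition~\ref{p:id} with $\M A=\M S^*$, and note that $\M L=\M L_{\B\Phi}$ gives $\M W=\M W_{\M S^*}$.
\end{proof}

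\subsection{The objective as a difference of convex functions}

The second use of~\eqref{id} gives convexity.

\begin{prop}\label{p:convex}
For every $\B\Phi\succeq\M 0$,
\begin{equation}\label{affine}
F_2(\B\Phi)=\max_{\M W\in\cW}\big\{\langle\M S^{1/2}\M W\M S^{1/2},\B\Phi\rangle+\log\det(\M I-\M W)\big\}.
\end{equation}
In particular, $F_2$ is convex on the PSD cone.
\end{prop}

\begin{proof}
Let $\M B=\B\Phi^{1/2}\M S^{1/2}$. The matrices $\M B\M B^\top=\M S^*$ and $\M B^\top\M B=\M S^{1/2}\B\Phi\M S^{1/2}$ have the same eigenvalues, so \eqref{affine} is~\eqref{id} with $\M A=\M B^\top\M B$. The set $\cW$ does not depend on $\B\Phi$, and a maximum of affine functions is convex.
\end{proof}

Since $-\log$ is convex, so is $f_1$. Propositions~\ref{p:reform} and~\ref{p:convex}, restricted to diagonal matrices, thus complete the proof of the main theorem.

\begin{cor}[Khamaru and Mazumder]\label{c:main}
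Problems~\eqref{ml} and~\eqref{dc} have the same optimal value. A vector $\hat{\B\phi}$ solves Problem~\eqref{dc} if and only if $\hat{\B\Psi}=\hat{\B\Phi}^{-1}$ is part of a solution of Problem~\eqref{ml}, and then $(\hat{\B\Psi},\M L_{\hat{\B\Phi}})$ is such a solution. The function $f_1$ is convex on $\B\phi>\M 0$, and $f_2$ is convex on $\B\phi\ge\M 0$.
\end{cor}

\begin{rem}
If $\M S\succ\M 0$, then $F_1(\B\Phi)=\log\det\M S+\tr\M S^*-\log\det\M S^*$. Up to an additive constant, $f$ is then $\sum_{i\le p}(\lambda_i-\log\lambda_i)-\sum_{i\le r}g(\lambda_i)$ with $\lambda_i=\lambda_i(\M S^*)$. This is \cite[Proposition~6]{KM}.
\end{rem}

\subsubsection{Subgradients}

Subgradients can be read off from the slopes in~\eqref{affine}.

\begin{prop}\label{p:sub}
{\bf(a)} For $\B\Phi\succ\M 0$, the matrix $\M L_{\B\Phi}\M L_{\B\Phi}^\top$ is a subgradient of $F_2$ at $\B\Phi$. Hence, when $\B\Phi=\diag(\B\phi)$, its diagonal is a subgradient of $f_2$ at $\B\phi$.

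{\bf(b)} Every subgradient $\M v$ of $f_2$ at a point $\B\phi>\M 0$ satisfies $0\le v_i\le s_{ii}$ for all $i$.
\end{prop}

\begin{proof}
Part (a): Take a polar decomposition $\B\Phi^{1/2}\M S^{1/2}=(\M S^*)^{1/2}\M Q$ with $\M Q$ orthogonal. Then $\M S^{1/2}\B\Phi\M S^{1/2}=\M Q^\top\M S^*\M Q$, so the maximum in~\eqref{affine} is attained at $\M W=\M Q^\top\M W_{\M S^*}\M Q$. The corresponding affine function lies below $F_2$ and touches it at $\B\Phi$, so its slope is a subgradient. Since $\M S^{1/2}\M Q^\top=\B\Phi^{-1/2}(\M S^*)^{1/2}$ and $\lambda_i(1-1/m_i)=m_i-1$, this slope is
\begin{equation}\label{slope}
\B\Phi^{-1/2}(\M S^*)^{1/2}\,\M W_{\M S^*}\,(\M S^*)^{1/2}\B\Phi^{-1/2}=\M L_{\B\Phi}\M L_{\B\Phi}^\top .
\end{equation}

Part (b): Every slope in~\eqref{affine} satisfies $\M 0\preceq\M S^{1/2}\M W\M S^{1/2}\preceq\M S$. So $f_2$ is nondecreasing and $s_{ii}$-Lipschitz in $\phi_i$. Apply the subgradient inequality to a small decrease and a small increase of $\phi_i$.
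\end{proof}

As $\M W_{\M S^*}$ commutes with $(\M S^*)^{1/2}$, the matrix~\eqref{slope} also equals $\B\Phi^{-1/2}\M W_{\M S^*}\B\Phi^{1/2}\M S$. This is the expression in \cite[Section~2.2.1]{KM}.

\subsection{The DC algorithm for Problem~\eqref{dc}}

A step of the DC algorithm~\cite{PL} replaces $f_2$ by a supporting affine function, with slope $\M v$ say, and minimizes $f_1(\B\phi)-\M v^\top\B\phi$ over $\cC$. This problem separates into the scalar functions $(s_{ii}-v_i)\phi_i-\log\phi_i$. Its unique solution $T(\M v)$ is given by
\[
T(\M v)_i=\frac{1}{\max\{\epsilon,\ s_{ii}-v_i\}},\qquad i=1,\dots,p.
\]

\begin{itemize}
\item[] {\bf Algorithm 1} (from~\cite{KM}). Start from any $\B\phi^{(1)}\in\cC$. For $k\ge1$, choose a subgradient $\M v^{(k)}$ of $f_2$ at $\B\phi^{(k)}$ and set $\B\phi^{(k+1)}=T(\M v^{(k)})$.
\end{itemize}

With the subgradient of Proposition~\ref{p:sub}(a), the step reads $\psi_i\leftarrow\max\{\epsilon,(\M S-\M L_{\B\Phi}\M L_{\B\Phi}^\top)_{ii}\}$. The results below hold for every choice of subgradients.

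\subsection{Guarantees for Algorithm~1}

As in~\cite{KM}, a point $\B\phi\in\cC$ is called \emph{first order stationary} if it solves its own linearized problem, that is, if $\B\phi=T(\M v)$ for some subgradient $\M v$ of $f_2$ at $\B\phi$. Define the compact box
\[
\cB:=\prod_{i=1}^p\Big[\frac1{\max\{\epsilon,s_{ii}\}},\ \frac1\epsilon\Big]\subset\cC .
\]

\begin{prop}\label{p:descent}
Let $\B\phi\in\cC$, let $\M v$ be a subgradient of $f_2$ at $\B\phi$, and put $\B\phi^+=T(\M v)$. Then $\B\phi^+\in\cB$ and
\begin{equation}\label{descent}
f(\B\phi)-f(\B\phi^+)\ge\frac{\epsilon^2}{2}\,\|\B\phi-\B\phi^+\|_2^2 .
\end{equation}
\end{prop}

\begin{proof}
Proposition~\ref{p:sub}(b) gives $\M v\ge\M 0$, so $\B\phi^+\in\cB$. Let $h(\M x)=f_1(\M x)-\M v^\top\M x$. The subgradient inequality says that $f(\B\phi)-f(\B\phi^+)\ge h(\B\phi)-h(\B\phi^+)$. Since $\B\phi^+$ minimizes $h$ on the convex set $\cC$, we have $\nabla h(\B\phi^+)^\top(\B\phi-\B\phi^+)\ge0$. Also $\nabla^2h(\M x)=\diag(x_i^{-2})\succeq\epsilon^2\M I$ on $\cC$. Taylor's formula at $\B\phi^+$ now gives~\eqref{descent}.
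\end{proof}

\begin{cor}\label{c:box}
Problem~\eqref{ml} has a solution, and every solution satisfies $\epsilon\le\hat\psi_i\le\max\{\epsilon,s_{ii}\}$ for all $i$.
\end{cor}

\begin{proof}
One step moves any point of $\cC$ into $\cB$ without increasing $f$. So the continuous function $f$ attains its minimum over $\cC$. For any minimizer $\hat{\B\phi}$, inequality~\eqref{descent} forces $\hat{\B\phi}=\hat{\B\phi}^+\in\cB$. Now use Corollary~\ref{c:main}.
\end{proof}

This is \cite[Proposition~3]{KM}, where the bound is written $\epsilon\le\hat\psi_i\le s_{ii}$ and the assumption $\epsilon\le s_{ii}$ is implicit.

\begin{prop}\label{p:rate}
The values $f(\B\phi^{(k)})$ are nonincreasing and have a finite limit $\hat f$. For every $K\ge1$,
\[
\min_{1\le k\le K}\ \epsilon^2\|\B\phi^{(k+1)}-\B\phi^{(k)}\|_2^2\le\frac2K\big(f(\B\phi^{(1)})-\hat f\,\big).
\]
\end{prop}

\begin{proof}
The values are nonincreasing by~\eqref{descent} and bounded below by Corollaries~\ref{c:main} and~\ref{c:box}. Sum~\eqref{descent} over the first $K$ steps.
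\end{proof}

\begin{prop}\label{p:limit}
The sequence $\B\phi^{(k)}$ has limit points, and each of them is first order stationary.
\end{prop}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Beyond a diagonal $\B\Phi$}

Propositions~\ref{p:reform}, \ref{p:convex} and~\ref{p:sub}(a) were proved for general $\B\Phi$, so they already contain the extension in \cite[Section~4]{KM}. Let $\mathcal X$ be a convex set of positive definite matrices, such as those with a given banded or block diagonal pattern. The ML problem with the constraint $\B\Psi^{-1}\in\mathcal X$ reduces to
\[
\mini\quad F_1(\B\Phi)-F_2(\B\Phi)\qquad\text{s.t.}\quad\B\Phi\in\mathcal X .
\]
The function $F_1$ is convex because $-\log\det$ is, and $F_2$ is convex by Proposition~\ref{p:convex}. If $\M L_k=\M L_{\B\Phi^{(k)}}$, a DC step from $\B\Phi^{(k)}\in\mathcal X$ minimizes
\[
\langle\M S-\M L_k\M L_k^\top,\B\Phi\rangle-\log\det\B\Phi
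\]
over $\mathcal X$. By the subgradient inequality, moving to a minimizer of this convex problem does not increase $F_1-F_2$.

\appendix
\section{Appendix: Proof of Proposition~\ref{p:limit}}\label{app}

For $k\ge2$ the iterates lie in the compact set $\cB$, so limit points exist and belong to $\cB$. Suppose that $\B\phi^{(k)}\to\B\phi^*$ along a subsequence. The vectors $\M v^{(k)}$ are bounded by Proposition~\ref{p:sub}(b), so we may assume that $\M v^{(k)}\to\M v^*$ along the same subsequence. For each $\M x\ge\M 0$,
\[
f_2(\M x)\ge f_2(\B\phi^{(k)})+(\M v^{(k)})^\top(\M x-\B\phi^{(k)}).
\]
As $f_2$ is continuous, this inequality passes to the limit, and $\M v^*$ is a subgradient of $f_2$ at $\B\phi^*$. The values $f(\B\phi^{(k)})$ converge, so~\eqref{descent} gives $T(\M v^{(k)})-\B\phi^{(k)}\to\M 0$. Since $T$ is continuous, $T(\M v^*)=\B\phi^*$. \qed

\begin{thebibliography}{99}

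\bibitem{Davis}
C.~Davis. All convex invariant functions of Hermitian matrices. \emph{Archiv der Mathematik}, 8:276--278, 1957.

\bibitem{Fan}
K.~Fan. On a theorem of Weyl concerning eigenvalues of linear transformations~I. \emph{Proceedings of the National Academy of Sciences USA}, 35:652--655, 1949.

\bibitem{Joreskog}
K.~G. J\"oreskog. Some contributions to maximum likelihood factor analysis. \emph{Psychometrika}, 32:443--482, 1967.

\bibitem{KM}
K.~Khamaru and R.~Mazumder. Computation of the maximum likelihood estimator in low-rank factor analysis. \emph{Mathematical Programming}, 176:279--310, 2019. arXiv:1801.05935.

\bibitem{Lawley}
D.~N. Lawley. The estimation of factor loadings by the method of maximum likelihood. \emph{Proceedings of the Royal Society of Edinburgh}, 60:64--82, 1940.

\bibitem{LewisConvex}
A.~S. Lewis. Convex analysis on the Hermitian matrices. \emph{SIAM Journal on Optimization}, 6:164--177, 1996.

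\bibitem{LewisDeriv}
A.~S. Lewis. Derivatives of spectral functions. \emph{Mathematics of Operations Research}, 21:576--588, 1996.

\bibitem{PL}
T.~Pham Dinh and H.~A. Le Thi. Convex analysis approach to d.c.\ programming: theory, algorithms and applications. \emph{Acta Mathematica Vietnamica}, 22:289--355, 1997.

\bibitem{RS}
D.~Robertson and J.~Symons. Maximum likelihood factor analysis with rank-deficient sample covariance matrices. \emph{Journal of Multivariate Analysis}, 98:813--828, 2007.

\bibitem{SF}
R.~Sundberg and U.~Feldmann. Distribution-free factor analysis: estimation theory and applicability to high-dimensional data. arXiv:1312.7439, 2013.

\bibitem{Theobald}
C.~M. Theobald. An inequality with application to multivariate analysis. \emph{Biometrika}, 62:461--466, 1975.

\bibitem{WQZ}
Y.~Wu, Y.~Qin and M.~Zhu. High-dimensional covariance matrix estimation using a low-rank and diagonal decomposition. arXiv:1802.06048, 2018.

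\bibitem{ZYJ}
J.-H. Zhao, P.~L.~H. Yu and Q.~Jiang. ML estimation for factor analysis: EM or non-EM? \emph{Statistics and Computing}, 18:109--123, 2008.

\bibitem{ZLKP}
R.~Zhou, J.~Liu, S.~Kumar and D.~P. Palomar. Robust factor analysis parameter estimation. arXiv:1909.12530, 2019.

\end{thebibliography}

\end{document}
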